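# When Hedging Is Safe: The Exact Convexity Threshold of Bayesian Regret in Offline Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a mixture of two policies in an offline linear bandit can have larger high-confidence Bayesian regret than both of them. For Gaussian posteriors, we determine the largest error tolerance at which this never happens. The threshold depends only on the standardized gap between the mean rewards of the two policies, and not on the dimension or the number of actions. For equal means it is $\operatorname{erfc}(1)\approx0.1573$. Up to this tolerance, the exact regret is quasi-convex and has no spurious local minima among policies with a common mean reward. Above the threshold, four actions suffice to disconnect a sublevel set. The proof rests on a new sharp Gaussian form of Busemann's inequality, which reduces the problem to one dimension without loss.

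## 1 Introduction

In an offline bandit, a decision maker must commit to a policy using only logged data. The Bayesian approach summarizes the data by a posterior and evaluates a policy by a high quantile of its regret. Petrik et al. (2023) write this objective as a value-at-risk (VaR), bound it by convex functions of the policy, and minimize the bounds with an algorithm called BRMOB. They attribute part of its advantage to *hedging*: it randomizes among actions.

We study whether the regret itself, as opposed to its bounds, rewards hedging. *Can a mixture of two policies have larger regret than both?* If it cannot, the regret is quasi-convex. The answer is not apparent, because VaR is not a convex risk measure and the regret is not a Gaussian random variable.

Earlier work on Bayesian offline bandits does not face this question. Expected regret is linear in the policy and is minimized greedily (Petrik et al., 2023; Aouali et al., 2024), and the bounds of BRMOB are convex by construction. The closest results come from chance-constrained optimization. One-sided and two-sided Gaussian linear constraints are convex for every error tolerance $\delta\le1/2$ (Kataoka, 1963; Lubin et al., 2015), but a bound on regret imposes many dependent constraints at once. The theory of *eventual convexity* treats joint constraints for small $\delta$ (Henrion & Strugarek, 2008; van Ackooij & Malick, 2019; Laguel et al., 2022). For regret, its standard argument needs $\delta$ to be exponentially small in the dimension.

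In this paper, we find the exact threshold. Let $m$ be the difference between the mean rewards of two policies, in posterior standard deviations. We give a function $\delta^\star(m)$ such that, in every bandit, no mixture is worse than both policies when $\delta\le\delta^\star(m)$. For each larger $\delta$, we construct a bandit in which every path between two such policies passes through a policy worse than both. The value $\delta^\star(0)=\operatorname{erfc}(1)$ exceeds the customary tolerances $0.05$ and $0.1$.

The main tool is an inequality for the Gaussian measure of the sections of a convex set by a rotating half-hyperplane. The reciprocal of this measure is known to be convex (Busemann, 1949; Ball, 1988; Cordero-Erausquin et al., 2013). We show that the reciprocal of the corresponding Gaussian *quantile* is convex. This improves Busemann's inequality in the way that Ehrhard's inequality (Ehrhard, 1983) improves log-concavity.

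Section 2 fixes notation, and Section 3 states the problem and the guarantees that known methods give. Section 4 presents the inequality, the threshold, and the matching counterexample. Section 5 derives consequences for regret minimization and compares them with earlier results. Section 6 evaluates the threshold at common tolerances.

## 2 Preliminaries

Random variables carry a tilde. We write $\Delta_k$ for the probability simplex, $\|x\|_A=\sqrt{x^\top Ax}$, and $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$. The standard normal distribution has density $f$, distribution function $F$, tail $Q=1-F$, and quantiles $z_\alpha=F^{-1}(\alpha)$. In this notation, $\operatorname{erfc}(1)=2Q(\sqrt2)$. We use $1/0=\infty$ and $1/\infty=0$.

The value-at-risk of a random cost $\tilde x$ is
$$
\operatorname{VaR}_{1-\delta}[\tilde x]=\inf\{t\in\mathbb R:\mathbb P[\tilde x>t]\le\delta\}.
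$$
Throughout, $\delta\in(0,1/2)$. A function is *quasi-convex* if its sublevel sets are convex.

## 3 Hedging in Bayesian Offline Bandits

We first define the problem and then review two known ways to bound the regret of a mixture.

### 3.1 Problem Definition

We use the model of Petrik et al. (2023). There are $k$ actions, whose features $\phi_a\in\mathbb R^d$ are the columns of a matrix $\Phi$. Under a parameter $\theta$, a policy $\pi\in\Delta_k$ has regret
$$
R(\pi;\theta)=\max_a\phi_a^\top\theta-(\Phi\pi)^\top\theta .
$$

**Assumption 3.1.** The posterior is $\tilde\theta\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite.

The *high-confidence Bayesian regret* is
$$
\mathfrak R_\delta(\pi)=\operatorname{VaR}_{1-\delta}[R(\pi;\tilde\theta)].
$$
Given policies $\pi_0$ and $\pi_1$, let $\pi_s=(1-s)\pi_0+s\pi_1$. We say that hedging between them is *safe* if
$$
\mathfrak R_\delta(\pi_s)\le\max\{\mathfrak R_\delta(\pi_0),\mathfrak R_\delta(\pi_1)\}\qquad\text{for all }s\in(0,1).\tag{1}
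$$
Their *standardized gap* is
$$
m(\pi_0,\pi_1)=\frac{|\mu^\top\Phi(\pi_1-\pi_0)|}{\|\Phi(\pi_1-\pi_0)\|_\Sigma},
$$
with $m=0$ if $\Phi\pi_0=\Phi\pi_1$. Apart from this trivial case, $Q(m)$ is the posterior probability that the policy with the lower mean is in fact the better one.

### 3.2 Baseline Guarantees

**Union bound.** Since $R$ is affine in $\pi$, the right-hand side of (1) bounds $\mathfrak R_{2\delta}(\pi_s)$. This changes the tolerance and so does not give (1).

**Spherical-radial decomposition.** The method of van Ackooij & Malick (2019) applies as follows when $\mu=0$. Write $\tilde\theta=\tilde\chi\,\Sigma^{1/2}\tilde\omega$, with $\tilde\omega$ uniform on the sphere and $\tilde\chi$ an independent chi variable. For $t>0$,
$$
\mathbb P[R(\pi;\tilde\theta)\le t]=\mathbb E\big[H\big(R(\pi;\Sigma^{1/2}\tilde\omega)/t\big)\big],\qquad H(x)=\mathbb P[x\tilde\chi\le1].
$$
The function $H$ is concave for $x\le1/\sqrt{d+1}$ (Laguel et al., 2022, Example 3). A closed convex set of standard Gaussian measure at least $1-\delta$ contains the centered ball of radius $z_{1-\delta}$. Together, these facts give (1) when
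$$
\delta\le Q(\sqrt{d+1}).\tag{2}
$$

## 4 The Exact Threshold

This section reduces the question to one Gaussian variable and then answers it. The proofs are in Appendix B.

### 4.1 Reduction to One Dimension

Along a segment of policies, the regret changes by a multiple of $s\tilde u$, where $\tilde u$ is the standardized difference between the rewards of the endpoints. The first theorem shows that all remaining randomness can be removed.

**Theorem 4.1.** *Let $\tilde u\sim\mathcal N(m,1)$, with $m\in\mathbb R$, and $\tilde y\sim\gamma_n$ be independent. Let $\mathcal C\subseteq\mathbb R\times\mathbb R\times\mathbb R^n$ be convex, with $\mathbb P[(0,0,\tilde y)\in\mathcal C]>0$. Define $g_+,g_-:\mathbb R\to[0,\infty]$ by*
$$
\mathbb P\big[\pm\tilde u>0,\ (\tilde u,s\tilde u,\tilde y)\in\mathcal C\big]=\mathbb P\big[0<\pm\tilde u\le1/g_\pm(s)\big].\tag{3}
$$
*Then $g_+$ and $g_-$ are convex.*

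Nothing more can be said about $g_+$ in general. Every convex $g:\mathbb R\to[0,\infty)$ arises from the convex set of points $(u,v,y)$ that satisfy either $u=v=0$, or $u>0$ and $u\,g(v/u)\le1$.

The proof alternates Ehrhard's symmetrization with a small step of a flow that preserves both convexity and Gaussian measure. Each round lengthens the part of the $y$-axis contained in the set. In the limit the set contains the whole axis, and it then no longer depends on $y$.

### 4.2 Guarantees for Mixtures

For $b>0$, let
$$
J_m(b)=\frac{b-m-2/b}{f(b-m)} .
$$
For $m\ge0$, define the threshold
$$
\delta^\star(m)=\inf\big\{Q(b-m)+Q(c+m)\;:\;b,c>0,\ J_m(b)+J_{-m}(c)<0\big\}.\tag{4}
$$
It has simple two-sided estimates.

**Proposition 4.2.** *We have $\delta^\star(0)=\operatorname{erfc}(1)$. For every $m\ge0$,*
$$
2\,Q\Big(\frac{m+\sqrt{m^2+8}}2\Big)\;\le\;\delta^\star(m)\;<\;Q(m).
$$

We first state the guarantee for a general chance constraint.

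**Theorem 4.3.** *Let $\mathcal K\subseteq\mathbb R^d\times\mathbb R$ be convex, and let $x_0\ne x_1$ be in $\mathbb R^d$. Put $x_s=(1-s)x_0+sx_1$ and*
$$
p(s)=\mathbb P\big[(\tilde\theta,x_s^\top\tilde\theta)\notin\mathcal K\big],\qquad m=\frac{|\mu^\top(x_1-x_0)|}{\|x_1-x_0\|_\Sigma}.
$$
*If $p(0),p(1)\le\delta\le\delta^\star(m)$, then $p(s)\le\delta$ for all $s\in(0,1)$. The inequality is strict if $p(0)<\delta$ or $p(1)<\delta$.*

Applied to regret, it gives the main result.

**Theorem 4.4.** *If $\delta\le\delta^\star(m(\pi_0,\pi_1))$, then hedging between $\pi_0$ and $\pi_1$ is safe. If also $\mathfrak R_\delta(\pi_0)\ne\mathfrak R_\delta(\pi_1)$, then (1) is strict.*

The threshold cannot be raised for any gap, even if the segment is replaced by an arbitrary path.

**Theorem 4.5.** *Let $m\ge0$ and $\delta^\star(m)<\delta<1/2$. There is a bandit with $k=4$ and $d=2$, satisfying Assumption 3.1, that has deterministic policies $\pi_0,\pi_1$ with gap $m$ and the following property. Every continuous path from $\pi_0$ to $\pi_1$ in $\Delta_4$ contains a policy $\pi$ with*
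$$
\mathfrak R_\delta(\pi)>\max\{\mathfrak R_\delta(\pi_0),\mathfrak R_\delta(\pi_1)\}.
$$

Since $\delta^\star(m)<Q(m)\to0$ as $m\to\infty$, no positive tolerance makes the regret quasi-convex in all bandits.

## 5 Landscape Analysis

We now turn to the minimization of $\mathfrak R_\delta$ and to the relation with earlier convexity results. The proofs are in Appendix C.

### 5.1 Local Minima and Symmetry

By Theorem 4.5, the regret can have disconnected sublevel sets at every tolerance. At the usual tolerances, fixing a single number, the mean reward, removes this obstruction. Let $\Pi_c=\{\pi\in\Delta_k:\mu^\top\Phi\pi=c\}$.

**Corollary 5.1.** *Let $\delta\le\operatorname{erfc}(1)$. For every $c$, the regret $\mathfrak R_\delta$ is quasi-convex on $\Pi_c$, and each local minimizer on $\Pi_c$ is a global minimizer on $\Pi_c$. Both conclusions hold on all of $\Delta_k$ if*
$$
\|\mu\|_{\Sigma^{-1}}\le z_{1-\delta/2}-2/z_{1-\delta/2}.
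$$

The first statement places no restriction on $\mu$, $\Sigma$, $\Phi$, $k$ or $d$. Exact regret minimization is therefore a one-dimensional search over quasi-convex problems.

The threshold also decides whether indistinguishable actions should always receive equal weight.

**Corollary 5.2.** *If the rewards $(\phi_a^\top\tilde\theta)_a$ are exchangeable and $\delta\le\operatorname{erfc}(1)$, then the uniform policy minimizes $\mathfrak R_\delta$. If $\delta>\operatorname{erfc}(1)$, then for two actions with i.i.d. nondegenerate Gaussian rewards the uniform policy is a strict local maximizer.*

### 5.2 Comparison with Earlier Convexity Results

**Chance constraints.** Let $\mu=0$. By Theorem 4.3 and Corollary 5.2, the set
$$
\big\{x\in\mathbb R^d:\mathbb P[(\tilde\theta,x^\top\tilde\theta)\in\mathcal K]\ge1-\delta\big\}
$$
is convex for all $d$ and all convex $\mathcal K$ if and only if $\delta\le\operatorname{erfc}(1)$. Condition (2) instead requires $\delta<0.008$ when $d=5$ and $\delta<10^{-12}$ when $d=50$. Petrik et al. (2023) use these dimensions with $\delta=0.1$. The larger threshold $1/2$ of Kataoka (1963) and Lubin et al. (2015) concerns sets $\mathcal K$ that constrain only the last coordinate.

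**Sections and polar bodies.** The Busemann–Ball theorem says that the reciprocal of the left-hand side of (3) is convex in $s$ (see Cordero-Erausquin et al., 2013, Proposition 3.2). In particular, $x\mapsto1/\mathbb P[0<\tilde u\le1/x]$ is convex and increasing. Theorem 4.1 is therefore the stronger statement for Gaussian measures.

For example, let $L\subset\mathbb R^{d+1}$ be an origin-symmetric convex body, $e\in\mathbb R^d$ a unit vector, and $K_s=\{x+s\tau e:(x,\tau)\in L\}$. The polar bodies are $K_s^\circ=\{\theta:(\theta,s\,e^\top\theta)\in L^\circ\}$. Theorem 3.5 of Cordero-Erausquin et al. (2013) shows that $1/\gamma_d(K_s^\circ)$ is convex in $s$. Theorem 4.1 shows that $1/w(s)$ is convex, where $w(s)$ is the half-width of the symmetric slab with the same Gaussian measure as $K_s^\circ$.

**Origins of the techniques.** Treating the two halves of a nonsymmetric polar body separately is an idea used for volume by Meyer & Reisner (2006). The eventual convexity of functions such as $Q(1/x)$ is used by Henrion & Strugarek (2008). Alternating a transport step with a rearrangement resembles the transport-collapse scheme of Brenier (1984).

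## 6 Numerical Values

By Proposition 4.2, hedging is always safe when $m\le z_{1-\delta/2}-2/z_{1-\delta/2}$, and it can fail when $m\ge z_{1-\delta}$. The table evaluates these expressions, rounded conservatively. Formula (4) decides the cases between the two columns.

| Tolerance $\delta$ | Safe in every bandit | Fails in some bandit |
|---|---|---|
| $0.1$ | $m\le0.42$ | $m\ge1.29$ |
| $0.05$ | $m\le0.93$ | $m\ge1.65$ |
| $0.01$ | $m\le1.79$ | $m\ge2.33$ |
| $0.001$ | $m\le2.68$ | $m\ge3.10$ |

The distance between the columns tends to zero with $\delta$. For small tolerances, the guarantee thus ends roughly where the posterior becomes able to rank the two policies with confidence $1-\delta$.

## 7 Conclusion

We determined the tolerances at which hedging between two policies with a given gap is safe in every Gaussian offline linear bandit. Theorem 4.3 allows any convex benchmark in place of $\max_a\phi_a^\top\theta$. The guarantee (1) therefore also covers compact action sets, contextual bandits, and mixtures of occupancy measures in Markov decision processes with known transitions and Gaussian rewards.

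The results are structural, and we do not analyze the running time of any algorithm. The proof uses the Gaussian assumption in both of its alternating steps, and we leave other posteriors open.

## A Technical Background and Lemmas

The only substantial external result used in the proofs is Ehrhard's inequality.

**Lemma A.1** (Ehrhard, 1983). *For convex sets $A,B\subseteq\mathbb R^n$ of positive measure and $\lambda\in(0,1)$,*
$$
F^{-1}\big(\gamma_n((1-\lambda)A+\lambda B)\big)\ge(1-\lambda)F^{-1}(\gamma_n(A))+\lambda F^{-1}(\gamma_n(B)).
$$

We also need some elementary facts about quantiles.

**Lemma A.2.** *Let $\tilde x$ be a continuous function of a possibly degenerate Gaussian vector, and let $q=\operatorname{VaR}_{1-\delta}[\tilde x]$.*

1. *$q\le t$ if and only if $\mathbb P[\tilde x>t]\le\delta$. If $\mathbb P[\tilde x\ge t]<\delta$, then $q<t$.*
2. *If $q<t$, then $\mathbb P[\tilde x>t]<\delta$.*
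3. *If $\tilde x_j\to\tilde x$ in distribution, then $\operatorname{VaR}_{1-\delta}[\tilde x_j]\to q$.*

*Proof.* Part 1 follows from continuity of probability along monotone sequences of events.

For part 2, suppose that $\mathbb P[\tilde x>t]\ge\delta$. Then $(q,t]$ has no mass, while both $(-\infty,q]$ and $(t,\infty)$ have positive mass. This is impossible, because the support of $\tilde x$ is the closure of a continuous image of an affine space, and hence an interval.

Parts 1 and 2 give $\mathbb P[\tilde x>q-\eta]>\delta>\mathbb P[\tilde x>q+\eta]$ for every $\eta>0$. When $q\pm\eta$ are not atoms, the same inequalities hold for $\tilde x_j$ with $j$ large. This proves part 3. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

The substitution $(u,v,m)\mapsto(-u,-v,-m)$ exchanges $g_+$ and $g_-$, so it suffices to treat $g_+$. For a convex set $\mathcal C\subseteq\mathbb R^2\times\mathbb R^n$, with any $n\ge1$, write
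$$
P^{\mathcal C}(s)=\mathbb P[\tilde u>0,\ (\tilde u,s\tilde u,\tilde y)\in\mathcal C].
$$
Call $\mathcal C\subseteq\mathbb R^3$ *admissible* if it is convex and closed under decreasing the last coordinate. Its *height* is $h(\mathcal C)=\sup\{y:(0,0,y)\in\mathcal C\}$.

The first operation is Ehrhard's symmetrization. With $\mathcal C_{u,v}=\{y:(u,v,y)\in\mathcal C\}$, let
$$
\mathsf S\mathcal C=\{(u,v,y)\in\mathbb R^3:F(y)<\gamma_n(\mathcal C_{u,v})\}.
$$

**Lemma B.1.** *If $\mathcal C$ is convex, then $\mathsf S\mathcal C$ is admissible, $P^{\mathsf S\mathcal C}=P^{\mathcal C}$, and $F(h(\mathsf S\mathcal C))=\gamma_n(\mathcal C_{0,0})$.*

*Proof.* The section over a convex combination of two points contains the same combination of their sections. Lemma A.1 then gives convexity of $\mathsf S\mathcal C$. The sections of $\mathsf S\mathcal C$ are lower half-lines with the same Gaussian measure as those of $\mathcal C$. The remaining claims follow from this and Fubini's theorem. ∎

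The second operation is a transport step. For $\varepsilon>0$, put $q(u,y)=y+\varepsilon(y^2+u^2-mu-1)$ and
$$
\mathsf T_\varepsilon\mathcal C=\Big\{(u,v,y)\in\mathbb R^3:\ 1+\varepsilon y>0,\ \ \frac{(u,\,v,\,q(u,y))}{1+\varepsilon y}\in\mathcal C\Big\}.
$$
It changes the probabilities by $o(\varepsilon)$ but raises the height by a multiple of $\varepsilon$.

**Lemma B.2.** *Let $\mathcal C$ be admissible.*

1. *The set $\mathsf T_\varepsilon\mathcal C$ is convex.*
2. *We have $|P^{\mathsf T_\varepsilon\mathcal C}(s)-P^{\mathcal C}(s)|\le\eta(\varepsilon)$, where $\eta(\varepsilon)=o(\varepsilon)$ does not depend on $\mathcal C$ or $s$.*
3. *Let $M\ge1$, and let $\varepsilon$ be small enough in terms of $M$ alone. If $|c|\le M$ and $h(\mathcal C)\ge c$, then $h(\mathsf S\mathsf T_\varepsilon\mathcal C)\ge c+\varepsilon/3$.*

*Proof.* **Part 1.** The cone $\{(x,w)\in\mathbb R^3\times\mathbb R:w>0,\ x/w\in\mathcal C\}$ is convex and closed under decreasing its third coordinate. The set $\mathsf T_\varepsilon\mathcal C$ is its preimage under
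$$
(u,v,y)\mapsto(u,\ v,\ q(u,y),\ 1+\varepsilon y).
$$
The third coordinate of this map is convex and the others are affine. Hence the preimage is convex.

**Part 2.** Let $\nu$ be the measure on $\mathbb R^2$ with density $\rho(u,y)=f(u-m)f(y)$. Let $E=\{(u,y):u>0,\ (u,su,y)\in\mathcal C\}$. The definition of $\mathsf T_\varepsilon$ divides $u$ and $v$ by the same positive number. Therefore $P^{\mathcal C}(s)=\nu(E)$ and $P^{\mathsf T_\varepsilon\mathcal C}(s)=\nu(T^{-1}E)$, where $T$ is defined on $\{1+\varepsilon y>0\}$ by
$$
T(u,y)=\frac{(u,\,q(u,y))}{1+\varepsilon y}=(u,y)+\frac{\varepsilon\,V(u,y)}{1+\varepsilon y},\qquad V(u,y)=(-uy,\ u^2-mu-1).
$$
The field $V$ preserves $\nu$, because
$$
\operatorname{div}V+V^\top\nabla\log\rho=-y+uy(u-m)-y(u^2-mu-1)=0.\tag{5}
$$

Let $B$ be the disc of radius $L=\log(1/\varepsilon)$ about $(m,0)$, so that $\nu(\mathbb R^2\setminus B)=e^{-L^2/2}$. For small $\varepsilon$, uniformly on $B$ and with constants depending only on $m$,
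$$
T=\mathrm{id}+\varepsilon V+O(\varepsilon^2L^3),\qquad DT=I+\varepsilon\,DV+O(\varepsilon^2L^2).
$$
Here $V=O(L^2)$ and $DV=O(L)$. In particular $\|DT-I\|\le1/2$ on the convex set $B$, so $T$ is injective there. Since $\log\rho$ is quadratic, (5) gives
$$
\log\frac{(\rho\circ T)\det DT}{\rho}=O(\varepsilon^2L^4)\qquad\text{on }B.
$$
By a change of variables, $\nu(B\cap T^{-1}A)\le\nu(A)+O(\varepsilon^2L^4)$ for every measurable $A\subseteq\mathbb R^2$. Applying this to $E$ and to its complement yields
$$
|\nu(T^{-1}E)-\nu(E)|\le O(\varepsilon^2L^4)+e^{-L^2/2}=o(\varepsilon).
$$

**Part 3.** Assume $\varepsilon(M+1)\le1$. If $-1/\varepsilon<y<c+\varepsilon/2$, then $0<1+\varepsilon y\le2$, and
$$
\frac{q(0,y)}{1+\varepsilon y}=y-\frac{\varepsilon}{1+\varepsilon y}\le y-\frac\varepsilon2<c .
$$
Thus $(0,0,y)\in\mathsf T_\varepsilon\mathcal C$. By Lemma B.1,
$$
F(h(\mathsf S\mathsf T_\varepsilon\mathcal C))\ge F(c+\varepsilon/2)-F(-1/\varepsilon).
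$$
This is at least $F(c+\varepsilon/3)$ as soon as $F(-1/\varepsilon)\le\frac\varepsilon6f(M+1)$. ∎

We can now prove the theorem.

*Proof of Theorem 4.1.* By hypothesis, $h(\mathsf S\mathcal C)>-\infty$. Take an integer $M\ge1$ with $h(\mathsf S\mathcal C)\ge-M$. Starting from $\mathsf S\mathcal C$, apply $\mathsf S\mathsf T_\varepsilon$ a total of $N$ times, with $\varepsilon=6M/N$. For large $N$, Lemmas B.1 and B.2 show that the result is admissible and has height at least $M$. Its probabilities differ from $P^{\mathcal C}$ by at most $N\eta(6M/N)$, which tends to zero as $N\to\infty$. For every large $M$, we thus obtain an admissible set $\mathcal C^M$ with
$$
h(\mathcal C^M)\ge M,\qquad \sup_s|P^{\mathcal C^M}(s)-P^{\mathcal C}(s)|\le1/M.\tag{6}
$$
In particular, each point of the $y$-axis belongs to $\mathcal C^M$ for all large $M$. Define the convex set
$$
\mathcal D=\{(u,v):(u,v,0)\in\mathcal C^M\text{ for all large }M\}.
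$$
We claim that for $u>0$,
$$
u<1/g_+(s)\ \Longrightarrow\ (u,su)\in\mathcal D\ \Longrightarrow\ u\le1/g_+(s).\tag{7}
$$

Suppose that $(u,su)\in\mathcal D$. Each point $(u',su',y)$ with $0<u'<u$ lies on a segment from $(u,su,0)$ to a point of the $y$-axis. It therefore belongs to $\mathcal C^M$ for all large $M$. Dominated convergence and (6) give $P^{\mathcal C}(s)\ge\mathbb P[0<\tilde u\le u]$, which means $u\le1/g_+(s)$.

Suppose instead that $(u,su,0)\notin\mathcal C^M$ along an infinite sequence of $M$. For each $(u',su',y)$ with $u'>u$, the point $(u,su,0)$ lies on a segment from $(u',su',y)$ to a point of the $y$-axis. Hence $(u',su',y)\notin\mathcal C^M$ for all large $M$ in that sequence. This gives $P^{\mathcal C}(s)\le\mathbb P[0<\tilde u\le u]$, which means $u\ge1/g_+(s)$. The claim follows.

Finally, let $s=(1-\lambda)s_0+\lambda s_1$ with $\lambda\in(0,1)$ and $g_+(s_0),g_+(s_1)<\infty$. Take $c_i>g_+(s_i)$ and put $c=(1-\lambda)c_0+\lambda c_1$. By (7), the points $(1,s_i)/c_i$ lie in $\mathcal D$. So does their convex combination
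$$
\frac{(1-\lambda)c_0}{c}\cdot\frac{(1,s_0)}{c_0}+\frac{\lambda c_1}{c}\cdot\frac{(1,s_1)}{c_1}=\frac{(1,s)}{c}.
$$
By (7) again, $g_+(s)\le c$. Letting $c_i\downarrow g_+(s_i)$ proves convexity. ∎

### B.2 Proof of Proposition 4.2

We first identify the geometric meaning of $\delta^\star$. Let $G_m(x)=Q(1/x-m)$ for $x\in[0,\infty]$. For $m\ge0$, define
$$
\mathcal S=\{(\alpha,\beta)\in[0,\infty)^2:G_m(\alpha)+G_{-m}(\beta)\le\delta\}.
$$
Let $\Gamma\subseteq\mathcal S$ be the curve on which equality holds.

**Lemma B.3.** *If $\delta\le\delta^\star(m)$, then $\mathcal S$ is convex. If $\delta>\delta^\star(m)$, then $\Gamma$ has a point with positive coordinates, every neighborhood of which contains two points of $\Gamma$ whose midpoint is outside $\mathcal S$.*

*Proof.* With $b=1/x$, differentiation gives
$$
G_m'(x)=b^2f(b-m),\qquad \frac{G_m''(x)}{G_m'(x)^2}=J_m(b),\qquad J_m'(b)=\frac{1+b^{-2}+(b-m-1/b)^2}{f(b-m)}>0.\tag{8}
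$$
These identities hold for either sign of $m$.

For $m\ge0$, the function $G_m$ increases continuously from $0$ to $Q(-m)\ge1/2$. Hence $\mathcal S$ is the region $0\le\alpha\le\psi(\beta)$, where
$$
\psi(\beta)=G_m^{-1}\big(\delta-G_{-m}(\beta)\big)\quad\text{on the interval }\{\beta\ge0:G_{-m}(\beta)\le\delta\}.
$$
The function $\psi$ is continuous and strictly decreasing. In the interior of its domain, implicit differentiation gives
$$
\psi''(\beta)=-\frac{G_{-m}'(\beta)^2}{G_m'(\psi(\beta))}\Big(J_m\big(1/\psi(\beta)\big)+J_{-m}(1/\beta)\Big).
$$
So $\psi''$ is positive somewhere exactly when the objective in (4) takes the value $\delta$ on its feasible set.

That set is open and the objective is strictly decreasing in $b$ and $c$, so the infimum is not attained. By (8), a feasible point stays feasible when it is scaled toward the origin. During this scaling the objective increases continuously to $1$. The values attained therefore form the interval $(\delta^\star(m),1)$.

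Consequently $\psi$ is concave if $\delta\le\delta^\star(m)$. Otherwise it is strictly convex near some interior point. ∎

*Proof of Proposition 4.2.* **Upper bound.** Let $m>0$ and take $\delta=Q(m)$. Then $\psi$ is nonnegative and strictly decreasing on all of $[0,\infty)$, so it is not concave. Lemma B.3 gives $\delta^\star(m)<Q(m)$. For $m=0$, the points $b=c<\sqrt2$ are feasible in (4), so $\delta^\star(0)\le2Q(\sqrt2)<Q(0)$.

**Lower bound.** Let $w_\xi=(m+\sqrt{m^2+4\xi})/2$, the positive root of $w(w-m)=\xi$. We must show $\delta^\star(m)\ge2Q(w_2)$. We first check that
$$
2Q(w_2)<Q(w_1).\tag{9}
$$
The Mills ratio $r(w)=Q(w)/f(w)=\int_0^\infty e^{-w\tau-\tau^2/2}d\tau$ satisfies $r''=(1+w^2)r-w$. Both $r$ and $r''$ are positive and decreasing. For $\xi\ge1$, it follows that
$$
(w+\xi/w)\,r(w)=1+\frac{r''(w)+(\xi-1)r(w)}{w}
$$
is decreasing in $w>0$. Since $w_\xi$ increases with $m$, so does
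$$
\log\frac{Q(w_1)}{Q(w_2)}=\int_{w_1}^{w_2}\frac{dw}{r(w)}=\int_1^2\frac{d\xi}{(w_\xi+\xi/w_\xi)\,r(w_\xi)} .
$$
At $m=0$ we have $2Q(\sqrt2)<0.1574<0.1586<Q(1)$. This proves (9).

Next, for $w>w_1$, put $x=1/(w-m)$ and $j(w)=J_{-m}(w-m)=(w-2x)/f(w)$. Then $x<w$, and $j(w_2)=0$. As a function of $p=Q(w)$,
$$
\frac{dj}{dp}=-2\pi e^{w^2}\big(1+x^2+(w-x)^2\big).
$$
The term $e^{w^2}(w-x)^2$ increases with $w$. So does $e^{w^2}(1+x^2)$, whose derivative is $2e^{w^2}(w+wx^2-x^3)>0$. Thus $j$ is a decreasing convex function of $p\in(0,Q(w_1))$.

Now suppose that $Q(b-m)+Q(c+m)\le2Q(w_2)$. By (9), both $b-m$ and $c+m$ exceed $w_1$. Since $m\ge0$, we have $J_m(b)\ge j(b-m)$. Jensen's inequality in the variable $p$ then gives
$$
J_m(b)+J_{-m}(c)\ge j(b-m)+j(c+m)\ge2j(w_2)=0 .
$$
So $(b,c)$ is infeasible in (4), and $\delta^\star(m)\ge2Q(w_2)$. At $m=0$ this matches the upper bound $2Q(\sqrt2)$. ∎

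### B.3 Proof of Theorem 4.3

Let $w=x_1-x_0$ and $\sigma=\|w\|_\Sigma$. After exchanging the endpoints if necessary, $\tilde u=w^\top\tilde\theta/\sigma$ has law $\mathcal N(m,1)$. The Gaussian vector $\tilde\theta-\Sigma w\,\tilde u/\sigma$ is independent of $\tilde u$. We may therefore write $\tilde\theta=A(\tilde u,\tilde y)$, with $A$ affine and $\tilde y\sim\gamma_d$ independent of $\tilde u$. The set
$$
\mathcal C=\big\{(u,v,y):\big(A(u,y),\ x_0^\top A(u,y)+\sigma v\big)\in\mathcal K\big\}
$$
is convex, and $p(s)=\mathbb P[(\tilde u,s\tilde u,\tilde y)\notin\mathcal C]$.

By Proposition 4.2,
$$
p(0)\le\delta<Q(m)=\mathbb P[\tilde u<0]\le\mathbb P[\tilde u>0].
$$
The convex set $\{(u,y):(u,0,y)\in\mathcal C\}$ thus has positive measure, and hence interior points, on both sides of $u=0$. It then has an interior point with $u=0$. Theorem 4.1 applies and gives
$$
p(s)=G_m(g_+(s))+G_{-m}(g_-(s)).
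$$

Write $g=(g_+,g_-)$. Since $G_{\pm m}(\infty)\ge Q(m)>\delta$, the points $g(0)$ and $g(1)$ are finite and belong to $\mathcal S$. Coordinatewise,
$$
g(s)\le(1-s)g(0)+s\,g(1).
$$
The right-hand side lies in $\mathcal S$ by Lemma B.3. As $G_{\pm m}$ are increasing, $p(s)\le\delta$.

If $p(1)<\delta$, then $g(1)+(\eta,\eta)\in\mathcal S$ for some $\eta>0$. The same argument shows that $g(s)+s(\eta,\eta)\in\mathcal S$, and strict monotonicity gives $p(s)<\delta$. The case $p(0)<\delta$ is symmetric. ∎

### B.4 Proof of Theorem 4.4

If $\Phi\pi_0=\Phi\pi_1$, the regret is constant on the segment. Otherwise, let $t$ be the right-hand side of (1), and apply Theorem 4.3 with
$$
x_i=\Phi\pi_i,\qquad\mathcal K=\{(\theta,\tau):\max_a\phi_a^\top\theta-\tau\le t\}.
$$
Here $p(s)=\mathbb P[R(\pi_s;\tilde\theta)>t]$, so (1) follows from Lemma A.2(1).

If the endpoint regrets differ, then $t>0$, and $\min\{p(0),p(1)\}<\delta$ by Lemma A.2(2). Hence $p(s)<\delta$. The event $R(\pi_s;\tilde\theta)=t$ lies in a finite union of hyperplanes and has probability zero. Lemma A.2(1) now gives $\mathfrak R_\delta(\pi_s)<t$. ∎

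### B.5 Proof of Theorem 4.5

By Lemma B.3, there are points $(\alpha_0,\beta_0),(\alpha_1,\beta_1)\in\Gamma$ whose midpoint lies outside $\mathcal S$, with $\alpha_0>\alpha_1>0$ and $0<\beta_0<\beta_1$. Let $(\alpha_s,\beta_s)$ interpolate them linearly, and put $t=\max\{1/\alpha_1,1/\beta_0\}$. The points can be taken arbitrarily close to a fixed point with positive coordinates, so we may assume
$$
\alpha_0-\alpha_1\le1/t,\qquad\beta_1-\beta_0\le1/t.\tag{10}
$$

First let $\tilde\theta=(\tilde u,1)$ with $\tilde u\sim\mathcal N(m,1)$. Choose the four feature vectors so that the rewards are
$$
r_1=0,\qquad r_2=u,\qquad r_3=t+\frac{\alpha_0u-1}{\alpha_0-\alpha_1},\qquad r_4=t-\frac{\beta_0u+1}{\beta_1-\beta_0}.
$$
Let $\pi_0$ and $\pi_1$ select the first and second actions. Their gap is $m$, and $\pi_s$ earns $su$. We have
$$
r_3-su-t=\frac{\alpha_su-1}{\alpha_0-\alpha_1},\qquad r_4-su-t=-\frac{\beta_su+1}{\beta_1-\beta_0}.
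$$
Both are nonpositive exactly when $-1/\beta_s\le u\le1/\alpha_s$. In that case $|u|\le t$, so the regret against the first two actions is also at most $t$. Therefore
$$
\mathbb P[R(\pi_s;\tilde\theta)>t]=G_m(\alpha_s)+G_{-m}(\beta_s).
$$
This equals $\delta$ at $s=0,1$ and exceeds $\delta$ at $s=1/2$.

Let $W\subset\Delta_4$ be the compact set of policies for which the first coordinate of $\Phi\pi$ is $1/2$. Every continuous path from $\pi_0$ to $\pi_1$ meets $W$. By (10), all four rewards have a nonpositive constant term, so each policy in $W$ earns at most $u/2$. Consequently
$$
\min_{\pi\in W}\mathfrak R_\delta(\pi)=\mathfrak R_\delta(\pi_{1/2})>t\ge\max\{\mathfrak R_\delta(\pi_0),\mathfrak R_\delta(\pi_1)\}.\tag{11}
$$

To satisfy Assumption 3.1, give the second coordinate of $\tilde\theta$ the law $\mathcal N(1,\varepsilon^2)$, independently of $\tilde u$. The gap is unchanged. By Lemma A.2(3), the regret is jointly continuous in $(\pi,\varepsilon)\in\Delta_4\times[0,1]$. The strict inequality between the two ends of (11) therefore persists for small $\varepsilon>0$. ∎

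## C Proofs of Section 5

### C.1 Proof of Corollary 5.1

Any two policies in $\Pi_c$ have gap zero, so Theorem 4.4 and Proposition 4.2 give quasi-convexity. If $\pi_0,\pi_1\in\Pi_c$ and $\mathfrak R_\delta(\pi_1)<\mathfrak R_\delta(\pi_0)$, then $\mathfrak R_\delta(\pi_s)<\mathfrak R_\delta(\pi_0)$ for every $s\in(0,1)$. Hence $\pi_0$ is not a local minimizer.

For the last statement, put $z=z_{1-\delta/2}$. By the Cauchy–Schwarz inequality, any two policies have gap $m\le\|\mu\|_{\Sigma^{-1}}\le z-2/z$. This implies $(m+\sqrt{m^2+8})/2\le z$. Proposition 4.2 then gives $\delta=2Q(z)\le\delta^\star(m)$, and the preceding argument applies on $\Delta_k$. ∎

### C.2 Proof of Corollary 5.2

For exchangeable rewards, all policies have the same mean, and $\mathfrak R_\delta$ is invariant under permutations of the actions. The uniform policy is the average of the permutations of any policy $\pi$. By Corollary 5.1, its regret is at most $\mathfrak R_\delta(\pi)$.

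For two i.i.d. actions, rescale so that the second reward minus the first is $\tilde u\sim\mathcal N(0,1)$. The policy $\pi_s$ with weight $s$ on the second action has regret $\max\{(1-s)\tilde u,-s\tilde u\}$. With $z=z_{1-\delta/2}$ and $t=z/2$,
$$
\mathbb P[R(\pi_s;\tilde\theta)\ge t]=G_0\Big(\frac{1-s}t\Big)+G_0\Big(\frac st\Big).
$$
At $s=1/2$ this equals $2Q(z)=\delta$, so $\mathfrak R_\delta(\pi_{1/2})=t$. If $\delta>\operatorname{erfc}(1)$, then $z<\sqrt2$, and $G_0''(1/z)<0$ by (8). The displayed probability is then below $\delta$ for all $s\ne1/2$ close to $1/2$. By Lemma A.2(1), these policies have regret strictly below $t$. ∎
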